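# A Short Proof of Adaptation to Endogeneity in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie (2026) combines nonparametric least squares and nonparametric instrumental variables in a shrinkage estimator, and states that its risk is nearly minimax at every magnitude of endogeneity. We give a short proof of this rate for the same estimator and penalty constants, with the deterministic pilot dimension of the original analysis. The proof uses an inequality for nested projections, an exact formula for the projected two-stage least squares error, and the matrix Bernstein inequality. It does not need the extra smoothness used in the original proof. The printed statement requires two corrections, and we show by example that it fails without them. An event of probability $O(n^{-2})$ must be excluded, or the estimator clipped. Under severe ill-posedness, the inflation factor must be frozen at the pilot dimension, or the grid of dimensions capped. For severely ill-posed problems with very fast decay, we also keep one pilot condition from the original proof.

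**Keywords:** Endogeneity, Nonparametric instrumental variables, Adaptive estimation, Model selection.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

A researcher who wants a structural function has two imperfect tools. Nonparametric least squares (NP-OLS) is precise, but it is biased when the regressors are endogenous. Nonparametric instrumental variables (NPIV) estimation removes the bias, but it inverts a smoothing operator and so converges slowly. Xie (2026) subtracts a data-driven fraction of the estimated bias from NP-OLS. The main theorem of that paper, Theorem 5.1, bounds the resulting risk by a multiple of
$$r_{n,\mathrm{OLS}}+\min\{\rho_n,\tilde r_{n,\mathrm{IV}}\}.$$
Here $\rho_n$ is the unknown squared norm of the bias, and $\tilde r_{n,\mathrm{IV}}$ is the NPIV rate up to a logarithmic factor.

The original proof runs to more than 150 numbered displays. It derives a uniform expansion with six remainder terms, and bounds them first in probability and then with exponential tails. It also analyzes the variance estimators separately, treats the profiled criterion by cases, and imports a model selection bound.

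This paper replaces those steps with three observations.

1. The shrinkage weight can be rounded to zero or one at the cost of one penalty. The procedure then selects among nested projections, and a single elementary inequality covers every comparison.
2. After each coordinate is rescaled by the strength of the instrument in that direction, the map from the instrument score to the projected NPIV estimate is close to a fixed, well-conditioned matrix. This one fact controls both the error and its estimated variance.
3. The NP-OLS penalty needs only the conditional variance of a quadratic form.

The only external probabilistic result in the proof is the matrix Bernstein inequality. We obtain the stated rate outside an event of probability $O(n^{-2})$, and hence in expectation after clipping. Under severe ill-posedness we also need the tuning conditions in Assumption 2.2(ii)–(iii). Section 3.2 compares our statement with the printed one.

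**Related literature.** The estimator and the rates are due to Xie (2026), and we know of no other proof of the adaptation result. Projecting a common NPIV pilot goes back to Horowitz (2014). In parametric problems, Chen, Zhang, and Ye (2021) and Armstrong, Kline, and Sun (2025) adapt to an unknown bias by thresholding its estimate.

Our tools also have precedents. The projection inequality is a deterministic form of the standard penalization argument of Barron, Birgé, and Massart (1999). Moment methods for Mallows' criterion appear in Li (1987), Andrews (1991), and Baraud (2000). Chen and Christensen (2018) give perturbation bounds for sieve two-stage least squares (2SLS). The rescaling appears at the population level in Johannes and Schwarz (2012) and in Xie's variance calculation. That least squares and 2SLS estimators can lack moments is classical (Mariano, 1972).

**Outline.** Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof of the adaptation theorem. Appendix B gives the counterexamples and the lower bound.

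## 2 Set-up

### 2.1 Setting

The data $(Y_i,X_i,Z_i)_{i\le n}$ are i.i.d., with $Y=h_0(X)+U$. The law of $(X,Z)$ is fixed, and the conditional law of $Y$ may vary with $n$. Put
$$g_0=E[Y\mid X=\cdot\,],\qquad \Delta=g_0-h_0,\qquad \varepsilon=Y-g_0(X),\qquad \rho_n=\|\Delta\|_X^2,$$
and let $Tf=E[f(X)\mid Z=\cdot\,]$.

Let $(\psi_j)$ be an orthonormal basis of $L^2(X)$, and write $\psi^J=(\psi_1,\dots,\psi_J)'$. Its span is $\mathcal H_J$, with orthogonal projection $\Pi_J$. The instrument sieve has dimension $K=K(J)\in[J,CJ]$, orthonormal basis $q^K$, and projection $\Pi^Z_K$. Define
$$\zeta_{X,J}=\sup_x\|\psi^J(x)\|,\qquad \zeta_J=\max\{\zeta_{X,J},\ \sup_z\|q^K(z)\|\},\qquad S_J=E[q^K\psi^{J\prime}].$$

**Notation.** We write $\ell=\log n$. The sample mean is $E_n$, the empirical norm is $\|\cdot\|_n$, and $P_J$ is the empirical least squares projection onto $\mathcal H_J$, with $P_0=0$. A norm without a subscript is the Euclidean or operator norm. For a symmetric matrix, $A\asymp I$ means that its eigenvalues lie between two positive constants. Constants $c,C$ may change between lines. They, and all $o(1)$ terms, are deterministic and uniform over the model and the candidate dimensions.

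**Assumption 2.1.** *For some $\alpha,\beta>0$, the following hold.*

*(i) $E[U\mid Z]=0$, $\operatorname{Var}(U\mid X,Z)\ge c$, and $E[|U|^j\mid X,Z]\le j!\,C^j$ for all $j\ge2$.*

*(ii) $\sum_j j^{2\alpha}\langle f,\psi_j\rangle_X^2\le C$ for $f=h_0$ and $f=g_0$.*

*(iii) $\|Tf\|_Z^2\asymp\sum_j\nu_j^2\langle f,\psi_j\rangle_X^2$, where $\nu_j$ decreases and either $\nu_j\asymp j^{-\beta}$ (the mild case) or $\nu_j\asymp\exp(-j^\beta/2)$ (the severe case).*

*(iv) $\|(I-\Pi_K^Z)Tf\|_Z\le o(1)\|Tf\|_Z$ uniformly over $f\in\mathcal H_J$, as $J\to\infty$.*

*(v) $\zeta_J\lesssim J^\gamma$ with $\gamma\in\{1/2,1\}$. In the mild case $\alpha>\gamma$, and in the severe case $\alpha>\gamma+\min\{\beta,1\}/2$.*

In Xie's notation, $\alpha=s/d_x$ and $\beta=\varsigma/d_x$. Parts (i)–(iv) follow from the hypotheses of Theorem 5.1 there. Part (v) is equivalent to the second condition of Xie's Assumption 4.4(i) when $\zeta_J\asymp J^\gamma$. In all cases it is weaker than conditions (B.11)–(B.12) of the original proof, which raise the threshold for $\alpha$ by $1/2$.

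With $N=n^{1/(2\alpha+1)}$, the rates are
$$r_{n,\mathrm{OLS}}=\frac Nn,\qquad \tilde r_{n,\mathrm{IV}}=\begin{cases}(\ell/n)^{2\alpha/(2\alpha+2\beta+1)},&\text{mild case},\\ \ell^{-2\alpha/\beta},&\text{severe case}.\end{cases}$$

### 2.2 The Shrinkage Estimator

As in Xie's (A.14), the pilot dimension $m$ is the largest $J>\lfloor\sqrt{\log\ell}\rfloor$ such that
$$C_\Delta\,\zeta_J\sqrt{JK\log J/n}<\sigma_{\min}(S_J)^2\sqrt{\operatorname{tr}\{(S_J'S_J)^{-1}\}},\tag{2.1}$$
where $C_\Delta>0$ is fixed. Neither the original proof nor ours treats the sample version of this rule.

Write $q=q^{K(m)}$, and set
$$\hat G_J=E_n[\psi^J\psi^{J\prime}],\qquad \hat G_Z=E_n[qq'],\qquad \hat S=E_n[q\psi^{m\prime}],\qquad \hat L=(\hat S'\hat G_Z^{-1}\hat S)^{-1}\hat S'\hat G_Z^{-1}.$$
The NP-OLS estimator is $\hat g_J=P_JY$. The 2SLS pilot is $\tilde h=\psi^{m\prime}\hat L\,E_n[qY]$, with residual $\hat U=Y-\tilde h(X)$. Throughout, **$k$ stands for $J\wedge m$**. The estimated bias is
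$$\hat\Delta_J=P_k(\hat g_m-\tilde h)=P_k\hat U.$$
The variance estimators are
$$\hat V_{g,J}=\frac1{n^2}\sum_i\|\hat\xi^g_{J,i}\|_n^2,\qquad \hat V_{\Delta,k}=\frac1{n^2}\sum_i\|\hat\xi^g_{k,i}-\hat\xi^{\mathrm{IV}}_{k,i}\|_n^2,$$
where
$$\hat\xi^g_{J,i}=\psi^J(\cdot)'\hat G_J^{-1}\psi^J(X_i)\{Y_i-\hat g_J(X_i)\},\qquad \hat\xi^{\mathrm{IV}}_{k,i}=P_k[\psi^m(\cdot)'\hat Lq(Z_i)]\,\hat U_i.$$
When the inverses exist, these estimators do not depend on the bases chosen for the sieves. Their definition on other samples does not affect our results.

Fix any $\eta>0$ and a grid $\mathcal J_n$ of dimensions. Define
$$\hat\kappa_J=\Big(2+\frac\eta4\Big)\Big[\log\Big(e+\frac{3\hat V_{\Delta,k}}{\hat V_{g,J^\circ}}\Big)+\log(2|\mathcal J_n|)\Big],\qquad p_J=\hat\kappa_J\hat V_{\Delta,k},\qquad \hat B_J=\big[\|\hat\Delta_J\|_n^2-p_J\big]_+,$$
with $\hat\kappa_J=\infty$ if the denominator vanishes. Xie's inflation factor has $J^\circ=J$. Our proof also covers the *frozen* factor, which has $J^\circ=k$.

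Let $(\hat\lambda,\hat J)$ minimize
$$\hat R_n(\lambda,J)=2\hat V_{g,J}-\|\hat g_J\|_n^2+\lambda^2\hat V_{\Delta,k}-(2\lambda-\lambda^2)\hat B_J$$
over $[0,1]\times\mathcal J_n$, with a fixed rule for ties. The estimator is $\hat h=\hat g_{\hat J}-\hat\lambda\hat\Delta_{\hat J}$.

**Assumption 2.2.**

*(i) Ratios of consecutive elements of $\mathcal J_n$ lie in $[1+c,C]$. Its endpoints satisfy $J_{\min}\to\infty$, $J_{\min}\lesssim\log\ell$, $J_{\max}\gtrsim N$, and $\zeta_{X,J_{\max}}^2\ell=o(n)$.*

*(ii) In the severe case with $\beta>2$, $\zeta_m^2\ell=o(n\nu_m^2)$.*

*(iii) In the severe case, either the factor is frozen or $J_{\max}\le Nn^{o(1)}$.*

Part (i) spells out the geometric grid used in Xie's appendix, and it implies $|\mathcal J_n|\asymp\ell$. Parts (ii) and (iii) impose nothing in the mild case.

## 3 Adaptation Results

### 3.1 The Risk Bound

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and put $r_n^*=r_{n,\mathrm{OLS}}+\min\{\rho_n,\tilde r_{n,\mathrm{IV}}\}$. For all large $n$ there is an event $\mathcal E_n$ with $P(\mathcal E_n^c)\lesssim n^{-2}$ such that, uniformly over the model,*
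$$E\big[\|\hat h-h_0\|_X^2\mathbf 1_{\mathcal E_n}\big]\lesssim r_n^*\asymp\begin{cases}r_{n,\mathrm{OLS}},&\rho_n\lesssim r_{n,\mathrm{OLS}},\\ \rho_n,&r_{n,\mathrm{OLS}}\lesssim\rho_n\lesssim\tilde r_{n,\mathrm{IV}},\\ \tilde r_{n,\mathrm{IV}},&\rho_n\gtrsim\tilde r_{n,\mathrm{IV}}.\end{cases}$$
*If $\bar h$ is $\hat h$ clipped to $[-\sqrt n,\sqrt n]$, then $E\|\bar h-h_0\|_X^2\lesssim r_n^*$.*

### 3.2 Comparison with the Original Statement

Xie's Theorem 5.1 is printed without an exceptional event and without Assumption 2.2(iii). Neither qualification can simply be deleted.

**Proposition 3.2.** *There are models satisfying Assumption 2.1 with $\alpha=2$ and $\rho_n=0$, so that $r_n^*=n^{-4/5}$, with the following properties.*

*(a) In a mildly ill-posed model, $E\|\hat h-h_0\|_X^2=\infty$ for all large $n$, for every grid satisfying Assumption 2.2(i).*

*(b) In a severely ill-posed model with $\beta=1$ and $J^\circ=J$, some grid satisfying Assumption 2.2(i) gives $E[\|\hat h-h_0\|_X^2\wedge1]\ge n^{-1/2}$ for all large $n$.*

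In (b), the factor $\hat\kappa_J$ keeps falling beyond the pilot dimension, while the noise in $\hat\Delta_J$ stays the same. Freezing the factor repairs this without knowledge of $\alpha$.

**Remark 3.1.** Assumption 2.2(ii) is not among the printed hypotheses of Theorem 5.1. It is the first condition of Xie's Assumption A.2, which the original proof uses through its Proposition A.2. We do not know whether it can be removed. We do not assume the rest of Xie's Assumptions A.1 and A.2, or (B.11)–(B.12). ■

### 3.3 Minimax Lower Bound

For completeness we record the benchmark in Xie's Theorem 4.1. Let $r_{n,\mathrm{IV}}$ equal $n^{-2\alpha/(2\alpha+2\beta+1)}$ in the mild case and $\ell^{-2\alpha/\beta}$ in the severe case.

**Proposition 3.3.** *Let $\mathcal F(\rho)$ consist of the laws with $\|\Delta\|_X^2=\rho$ that satisfy Assumption 2.1(i)–(iii), without the upper moment bounds. There is $\bar\rho>0$ such that, for all large $n$ and all $\rho\le\bar\rho$,*
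$$\inf_{\check h}\sup_{\mathcal F(\rho)}E\|\check h-h_0\|_X^2\gtrsim r_{n,\mathrm{OLS}}+\min\{\rho,r_{n,\mathrm{IV}}\}.$$

A bound on $\rho$ is also implicit in the original proof. Some bound is needed, because $\mathcal F(\rho)$ is empty for large $\rho$.

## 4 Conclusion

Adaptation to endogeneity follows once each of the two penalties exceeds the corresponding projected noise by a fixed margin. For NP-OLS this is a variance calculation. For the estimated bias it follows from one perturbation bound in rescaled coordinates. The leading constant of the inflation factor matters only under severe ill-posedness.

## Appendix A Proof of the Main Result

Sections A.1 and A.2 collect preliminary bounds. Sections A.3 and A.4 show that each penalty dominates its noise, and Section A.5 deduces Theorem 3.1. Throughout, $n$ is large.

### A.1 Approximation and the Pilot Dimension

For $f\in\{h_0,g_0,\Delta\}$, Assumption 2.1(ii) and a sum over dyadic blocks give
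$$\|f-\Pi_Jf\|_X\lesssim J^{-\alpha},\qquad \|f-\Pi_Jf\|_\infty\lesssim\sum_{i\ge0}(2^iJ)^{\gamma-\alpha}\lesssim J^{\gamma-\alpha}.\tag{A.1}$$
In particular, these functions are uniformly bounded.

Put $D_J=\operatorname{diag}(\nu_1,\dots,\nu_J)$ and $w_J=\sum_{j\le J}\nu_j^{-2}$. Then $w_J/J\to\infty$. Also $\nu_J^2w_J\asymp J$ in the mild case, and $\nu_J^2w_J\asymp J^{(1-\beta)_+}$ in the severe case.

Assumption 2.1(iii)–(iv) gives $\|S_Jx\|\asymp\|D_Jx\|$ for large $J$. Rule (2.1) therefore gives
$$\zeta_J^2J^2\log J/(\nu_J^2w_J)\lesssim n\nu_J^2$$
at $J=m$, and the reverse bound at $J=m+1$. The first bound yields $\zeta_m^2m=o(n\nu_m^2)$. The second, with Assumption 2.1(v), yields
$$n\nu_{m+1}^2m^{-2\alpha}=o(m).\tag{A.2}$$
Hence $m/n^{1/(2\alpha+2\beta+1)}\to\infty$ in the mild case. In the severe case $m^\beta/\ell\to1$ and $w_m=n^{1-o(1)}$.

It follows that $\ell\lesssim m^2/(\nu_m^2w_m)$, except in the case covered by Assumption 2.2(ii). Thus in every case
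$$\zeta_m^2(m+\ell)=o(n\nu_m^2),\qquad \nu_m^2\le n^{-c},\qquad w_m\le n,\qquad m^{-2\alpha}\lesssim\tilde r_{n,\mathrm{IV}}.\tag{A.3}$$

### A.2 Concentration Arguments

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $\Xi_i$ be i.i.d. centered $d_1\times d_2$ matrices with $\|\Xi_i\|\le R$ and $\max\{\|E\Xi\Xi'\|,\|E\Xi'\Xi\|\}\le\sigma^2$. Then, with probability at least $1-(d_1+d_2)e^{-t}$,
$$\|E_n\Xi\|\le\sqrt{2\sigma^2t/n}+2Rt/(3n).\tag{A.4}$$

**Lemma A.1.** *Let $a=a(X,Z)\in\mathbb R^d$ satisfy $\|E[aa']\|\lesssim1$ and $\|a\|\le\zeta$, where $\zeta\ge1$ and $\zeta^2(d+\ell)\le n^{1-c}$. Let $v=1$, or $v=U+f(X)$ with $\|f\|_\infty\lesssim1$.*

*(a) With probability $1-O(n^{-3})$,*
$$\|(E_n-E)[v^2aa']\|\lesssim\zeta\sqrt{\ell/n},\qquad \|(E_n-E)[va]\|^2\lesssim(d+\ell)/n.$$

*(b) For a fixed $d\times d$ matrix $\Lambda$ and $0<t\lesssim\ell$, with probability at least $1-(d+1)e^{-t}-O(n^{-3})$,*
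$$\|\Lambda(E_n-E)[va]\|\le\sqrt{2t\,E\|\Lambda va\|^2/n}+o\big(\|\Lambda\|\sqrt{\ell/n}\big).$$

*Proof.* For large $C$, the moment condition gives $P(|v|>C\ell\mid X,Z)\le n^{-8}$. Replace $v$ by $v\mathbf 1\{|v|\le C\ell\}$. With probability at least $1-n^{-7}$ this changes no sample mean. By Cauchy–Schwarz it changes the population means by $O(n^{-2})$. We may therefore assume $|v|\le C\ell$.

For the first bound in (a), apply (A.4) with $\sigma^2\lesssim\zeta^2$, $R\lesssim\zeta^2\ell^2$, and $t=4\ell$.

For the second, take a $1/2$-net of the unit sphere with at most $5^d$ points. The norm of a vector is at most twice its largest inner product with the net. Apply (A.4) in each direction, with $\sigma^2\lesssim1$, $R\lesssim\zeta\ell$, and $t=2d+3\ell$.

For (b), apply (A.4) to the centered vectors $\Lambda va$, with $\sigma^2=E\|\Lambda va\|^2$ and $R\lesssim\|\Lambda\|\zeta\ell$. In all three cases, the condition $\zeta^2(d+\ell)\le n^{1-c}$ absorbs the term $Rt/n$ into the stated bound. ■

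We now fix the event $\mathcal E_n$. Let $\mathcal G=\{\|\hat G_{J_{\max}}-I\|\le1/2\}$. By (A.4) with $R,\sigma^2\lesssim\zeta_{X,J_{\max}}^2$ and $t=4\ell$, this event has probability $1-O(n^{-3})$.

Put $h^\perp=h_0-\Pi_mh_0$ and $F=S_mD_m^{-1}$, so that $F'F\asymp I$. Let $A_k$ consist of the first $k$ rows of $(F'F)^{-1}F'$. Then $A_kA_k'\asymp I$.

Let $\mathcal J^\circ$ contain all $k=J\wedge m$ with $J\in\mathcal J_n$ and, in the severe case, all $J^\circ$. Every $J\in\mathcal J^\circ$ satisfies $\zeta_{X,J}^2(J+\ell)\le n^{1-c}$. For $J\le m$ this follows from (A.3). Otherwise it follows from $J\le Nn^{o(1)}$ and $\alpha>\gamma$.

Define $\mathcal E_n$ as the intersection of $\mathcal G$ with the events of Lemma A.1(a) for these $O(\ell)$ pairs:

- $a=(\psi^{m\prime},q')'$ and $v=1$;
- $a\in\{q,A_kq\}$ and $v\in\{U,\ U+h^\perp\}$;
- $a=\psi^J$ with $J\in\mathcal J^\circ$, and $v\in\{\varepsilon,\ \varepsilon+h^\perp,\ Y-\Pi_Jg_0\}$.

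Then $P(\mathcal E_n^c)\lesssim n^{-2}$.

### A.3 The NP-OLS Penalty

**Lemma A.2.** *There is $u_g\ge0$ with $E[u_g\mathbf 1_{\mathcal G}]\lesssim\ell/n$ such that, on $\mathcal G$ and for all $J\in\mathcal J_n$,*
$$\|P_J\varepsilon\|_n^2\le\tfrac32\hat V_{g,J}+u_g,\qquad cJ/n-u_g\le\hat V_{g,J}\le CJ/n+u_g.$$

*Proof.* Condition on the regressors, and suppose that $\mathcal G$ holds. Let $H$ be the $n\times n$ matrix of $P_J$. The forms
$$Q_1=\sum_{i,i'}H_{ii'}\varepsilon_i\varepsilon_{i'}=n\|P_J\varepsilon\|_n^2,\qquad Q_2=\sum_iH_{ii}\varepsilon_i^2$$
have the same conditional mean $\mu\asymp J$. Their conditional variances are $O(\sum_{i,i'}H_{ii'}^2)=O(J)$. Since $|x|\le\mu/20+20x^2/\mu$, both forms lie within $\mu/20+R_J$ of $\mu$, where $R_J\ge0$ has bounded conditional mean.

Next, $n\hat V_{g,J}=\sum_iH_{ii}\{Y_i-\hat g_J(X_i)\}^2$ and $H_{ii}\le2\zeta_{X,J}^2/n=o(1)$. The triangle inequality gives
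$$\Big(\sqrt{n\hat V_{g,J}}-\sqrt{Q_2}\Big)^2\le2\zeta_{X,J}^2\|\hat g_J-g_0\|_n^2\le o(1)Q_1+R_J',$$
where $R_J'=2\zeta_{X,J}^2\|g_0-\Pi_Jg_0\|_n^2$ has bounded mean by (A.1). Hence
$$|n\hat V_{g,J}-Q_2|\le Q_2/20+21\{o(1)Q_1+R_J'\}.$$
So both $Q_1$ and $n\hat V_{g,J}$ lie within $\mu/5+C(R_J+R_J')$ of $\mu$. Since $(6/5)/(4/5)=3/2$, we can take $u_g=Cn^{-1}\sum_{J\in\mathcal J_n}(R_J+R_J')$. ■

### A.4 The Endogeneity Penalty

Set $\delta=\eta/(32+4\eta)$. Then $\delta<1/4$ and $(1-\delta)(2+\eta/4)=2+3\eta/16$.

**Lemma A.3.** *There is $u_\Delta\ge0$ with $E[u_\Delta\mathbf 1_{\mathcal E_n}]\lesssim r_n^*$ such that, on $\mathcal E_n$ and for all $J\in\mathcal J_n$,*
$$\|P_k(\hat U-\Delta)\|_n^2\le(1-\delta)p_J+u_\Delta+o(1)\|g_0-\Pi_Jg_0\|_X^2.\tag{A.5}$$
*On the same event $\hat V_{\Delta,k}>0$, and $p_J\lesssim\ell w_J/n$ whenever $J\le m$.*

*Proof.* We work on $\mathcal E_n$.

**Step 1. The rescaled 2SLS map.** Let $\omega=\nu_m^{-1}\zeta_m\sqrt{\ell/n}$. By (A.3), $\omega^2(m+\ell)=o(\ell)$, and in particular $\omega\to0$. The matrices $\hat G_m$, $\hat G_Z$, and $\hat S$ are within $O(\nu_m\omega)$ of $I$, $I$, and $S_m$. Thus $\hat F=\hat SD_m^{-1}=F+O(\omega)$, and
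$$D_m\hat L=(\hat F'\hat G_Z^{-1}\hat F)^{-1}\hat F'\hat G_Z^{-1}=(F'F)^{-1}F'+O(\omega).$$
On $\mathcal H_m$, the matrix of $P_k$ is $\hat G_k^{-1}E_n[\psi^k\psi^{m\prime}]=[I_k\ \,0]+O(\nu_m\omega)$. Multiplying it by $D_k$ on the left and $D_m^{-1}$ on the right gives $[I_k\ \,0]+O(\omega)$. Therefore
$$P_k[\psi^{m\prime}\hat Lx]=\psi^{k\prime}\hat M_kx,\qquad \hat M_k=D_k^{-1}\{A_k+O(\omega)\}.\tag{A.6}$$

**Step 2. The error.** Let $\hat W=E_n[q(U+h^\perp)]$, $W=\hat W-E\hat W$, and $b=\nu_{m+1}\|h^\perp\|_X$. By (A.2) and the definition of $\mathcal E_n$,
$$\|E\hat W\|\le\|Th^\perp\|_Z\lesssim b,\qquad nb^2=o(m),\qquad \|W\|^2\lesssim\frac{m+\ell}n,\qquad \|A_kW\|^2\lesssim\frac{k+\ell}n.$$
Since $\hat L\hat S=I$, we have $\tilde h-\Pi_mh_0=\psi^{m\prime}\hat L\hat W$. This gives the exact identity
$$P_k(\hat U-\Delta)=P_k(\varepsilon+h^\perp)-\psi^{k\prime}\hat M_k\hat W.$$
The first term has squared empirical norm $O((k+\ell)/n)$, because $E[\psi^k(\varepsilon+h^\perp)]=0$. Write $x_k=\|P_k(\hat U-\Delta)\|_n$. Using (A.6), $\omega\|W\|=o(\sqrt{\ell/n})$, and $\nu_k\to0$, we obtain
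$$x_k\le(1+o(1))\|D_k^{-1}A_kW\|+C\nu_k^{-1}b+C\sqrt{k/n}+o\big(\nu_k^{-1}\sqrt{\ell/n}\big).\tag{A.7}$$
In particular,
$$x_k^2\lesssim\nu_k^{-2}\{(k+\ell)/n+b^2\}.\tag{A.8}$$

**Step 3. The variance estimators.** The fits are uniformly consistent. Indeed, by (A.1) and (A.3), for $J\in\mathcal J^\circ$,
$$\|\hat g_J-g_0\|_\infty\lesssim J^{\gamma-\alpha}+\zeta_{X,J}\sqrt{(J+\ell)/n}=o(1),$$
$$\|\tilde h-h_0\|_\infty\lesssim m^{\gamma-\alpha}+\zeta_m\nu_m^{-1}\big\{\sqrt{(m+\ell)/n}+b\big\}=o(1).$$
If $\max_i|\hat v_i-v_i|=o(1)$, then $|\hat v_i^2-v_i^2|\le o(1)(1+v_i^2)$. So residuals can replace errors in the matrices controlled by Lemma A.1(a):
$$E_n[(Y-\hat g_J)^2\psi^J\psi^{J\prime}]\asymp I,\qquad \hat\Omega:=E_n[\hat U^2qq']=\Omega+o(1),\qquad \Omega:=E[U^2qq']\asymp I.$$
The first relation gives $\hat V_{g,J}\asymp J/n$.

Put $V_k=n^{-1}\operatorname{tr}(D_k^{-1}A_k\Omega A_k'D_k^{-1})\asymp w_k/n$. By (A.6), $\hat M_k\hat\Omega\hat M_k'=D_k^{-1}\{A_k\Omega A_k'+o(1)\}D_k^{-1}$. Hence
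$$n^{-2}\sum_i\|\hat\xi^{\mathrm{IV}}_{k,i}\|_n^2=n^{-1}\operatorname{tr}(\hat G_k\hat M_k\hat\Omega\hat M_k')=(1+o(1))V_k.$$
Since $k=o(w_k)$, the triangle inequality shows that the NP-OLS part of $\hat V_{\Delta,k}$ is negligible. We have proved
$$\hat V_{\Delta,k}=(1+o(1))V_k,\qquad \hat V_{g,J}\asymp J/n\quad(J\in\mathcal J^\circ).\tag{A.9}$$
As $w_m\le n$, this gives $\hat\kappa_J\lesssim\ell$ for $J\le m$. The last sentence of the lemma follows.

**Step 4. The mild case.** Here $V_k\asymp\nu_k^{-2}k/n$. Considering $k\ge\ell$ and $k<\ell$ separately, the first term of (A.8) is $O(V_k+\ell^{2\beta+1}/n)$.

The second term is $O(V_k)$ if $nb^2\le k$. Otherwise $k<nb^2=o(m)$, so $k=J$ and $\nu_{m+1}/\nu_k=o(1)$. In that case, since $h_0=g_0-\Delta$,
$$\nu_k^{-2}b^2=o(1)\|h^\perp\|_X^2\le o(1)\big\{\|g_0-\Pi_Jg_0\|_X^2+\|\Delta-\Pi_m\Delta\|_X^2\big\}.$$
The last squared norm is $O(\rho_n\wedge m^{-2\alpha})=O(r_n^*)$.

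Finally, $V_k=o(p_J)$, because $\hat\kappa_J\ge\log|\mathcal J_n|\to\infty$. So (A.5) holds with $u_\Delta=Cr_n^*$.

**Step 5. The severe case.** Now $m=n^{o(1)}$, so (A.8) gives
$$x_k^2\le n^{o(1)}w_k/n.\tag{A.10}$$
If $w_k\le\sqrt N$, this is at most $r_{n,\mathrm{OLS}}$.

Suppose instead that $w_k>\sqrt N$. Then $k^\beta\asymp\ell$, so $k\asymp m$ and $w_k\gtrsim\nu_k^{-2}k^{1-\beta}\asymp\nu_k^{-2}m/\ell$. Since $nb^2=o(m)$, the last three terms of (A.7) are $o(\sqrt{\ell V_k})$.

Put $\tau=\log(w_k/J^\circ)$. Then $\tau\asymp\ell$. This is clear if $J^\circ=k$. Otherwise $w_k=w_m=n^{1-o(1)}$, while $J^\circ\le Nn^{o(1)}$. By (A.9),
$$(1-\delta)p_J\ge(2+3\eta/16-o(1))\,\tau V_k.$$

Apply Lemma A.1(b) with $a=A_kq$, $v=U+h^\perp$, $\Lambda=D_k^{-1}$, and $t=(1+\eta/16)\tau$. Since $\|h^\perp\|_\infty=o(1)$, we have $E\|\Lambda va\|^2/n=(1+o(1))V_k$. Outside the exceptional event $\mathcal B_J$ of that lemma, (A.7) therefore gives
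$$x_k^2\le(2+\eta/8+o(1))\,\tau V_k\le(1-\delta)p_J.$$
On $\mathcal B_J$ we use (A.10):
$$E[x_k^2\mathbf 1_{\mathcal B_J\cap\mathcal E_n}]\le n^{o(1)}\frac{w_k}n\Big(\frac{J^\circ}{w_k}e^{-\eta\tau/16}+n^{-3}\Big)\le n^{-c}\,r_{n,\mathrm{OLS}}.$$
Take $u_\Delta=r_{n,\mathrm{OLS}}+\sum_Jx_k^2\mathbf 1_{\mathcal B_J}$, where the sum runs over the $O(\ell)$ candidates with $w_k>\sqrt N$. ■

### A.5 Proof of Theorem 3.1

**Lemma A.4.** *Let $\pi_1,\pi_2$ be orthogonal projections in a Euclidean space, with the range of one contained in that of the other. Suppose that $t_1,t_2,u\ge0$ and*
$$\|\pi_i(y-f)\|^2\le(1-\delta)t_i+u,\qquad i=1,2.$$
*With $\Gamma_i=t_i-\|\pi_iy\|^2$,*
$$\frac{\delta^2}2\big(\|\pi_1y-f\|^2+t_1\big)\le\Gamma_1-\Gamma_2+\frac4\delta\big(\|f-\pi_2f\|^2+t_2+u\big).$$

*Proof.* Put $b_i=\|f-\pi_if\|$ and $z_i=\|\pi_i(y-f)\|$. Expanding the squares gives
$$\Gamma_1-\Gamma_2=t_1-t_2+b_1^2-b_2^2-z_1^2+z_2^2-2\langle(\pi_1-\pi_2)f,\,y-f\rangle.$$
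By nesting, the inner product is at most $b_2z_1+b_1z_2$. Use $2b_2z_1\le\delta z_1^2+b_2^2/\delta$ and $2b_1z_2\le b_1^2/2+2z_2^2$. The hypothesis then gives
$$\Gamma_1-\Gamma_2\ge\delta^2t_1+b_1^2/2-2t_2-2b_2^2/\delta-3u.$$
The claim follows, because $\|\pi_1y-f\|^2=b_1^2+z_1^2\le b_1^2+t_1+u$. ■

**Step 1. Rounding the shrinkage weight.** Work on $\mathcal E_n$. Set $p_0=0$ and $\hat\Delta_0=0$, and write
$$\Gamma^g_J=2\hat V_{g,J}-\|\hat g_J\|_n^2,\qquad \Gamma^\Delta_J=p_J-\|\hat\Delta_J\|_n^2.$$
Let $\hat\jmath=\hat J$ if $\hat B_{\hat J}>0$, and $\hat\jmath=0$ otherwise. Fix $J\in\mathcal J_n$ and $j\in\{0,J\}$. Then
$$\Gamma^g_{\hat J}+\Gamma^\Delta_{\hat\jmath}\le\hat R_n(\hat\lambda,\hat J)\le\Gamma^g_J+\Gamma^\Delta_j+p_j.\tag{A.11}$$
The first inequality holds because $\Gamma^\Delta_{\hat\jmath}=-\hat B_{\hat J}$. For the second, compare with $\lambda=0$ if $j=0$. If $j=J$, compare with $\lambda=1$ and use $\hat V_{\Delta,k}\le p_J$.

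Let $B,V,p$ be the values of $\hat B_J,\hat V_{\Delta,k},p_J$ at $\hat J$. Minimizing over $\lambda$ gives $\hat\lambda=B/(B+V)$. If $B>0$, then
$$(1-\hat\lambda)\|\hat\Delta_{\hat J}\|_n^2=\frac{V(B+p)}{B+V}\le p.$$
If $B=0$, then $\hat\lambda=0$. In both cases,
$$\|\hat\lambda\hat\Delta_{\hat J}-\hat\Delta_{\hat\jmath}\|_n^2\le p_{\hat\jmath}.\tag{A.12}$$

**Step 2. The oracle inequality.** Define
$$\mathcal L=\|\hat g_{\hat J}-g_0\|_X^2+\|\hat\lambda\hat\Delta_{\hat J}-\Delta\|_X^2.$$
Then $\|\hat h-h_0\|_X^2\le2\mathcal L$ and $\|g_0-\Pi_{\hat J}g_0\|_X^2\le\mathcal L$. Apply Lemma A.4 twice in the empirical norm:

- to $(y,f)=(Y,g_0)$, with projections $P_{\hat J},P_J$ and penalties $2\hat V_{g,\hat J},2\hat V_{g,J}$;
- to $(y,f)=(\hat U,\Delta)$, with projections $P_{\hat\jmath\wedge m},P_{j\wedge m}$ and penalties $p_{\hat\jmath},p_j$.

Lemmas A.2 and A.3 supply the hypotheses, with $u=u_g+u_\Delta+o(1)(\mathcal L+J^{-2\alpha})$. Add the two conclusions and use (A.11) and (A.12):
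$$\|\hat g_{\hat J}-g_0\|_n^2+\|\hat\lambda\hat\Delta_{\hat J}-\Delta\|_n^2\lesssim\|g_0-P_Jg_0\|_n^2+\hat V_{g,J}+\|\Delta-P_{j\wedge m}\Delta\|_n^2+p_j+u.$$

On $\mathcal G$, every $\hat f\in\mathcal H_{J_{\max}}$ and $f\in\{g_0,\Delta\}$ satisfy
$$\|\hat f-f\|_X\le\sqrt2\,\|\hat f-f\|_n+\sqrt2\,\|f-\Pi_Jf\|_n+\|f-\Pi_Jf\|_X.$$
This turns the preceding inequality into a bound on $\mathcal L$, and we absorb the term $o(1)\mathcal L$ on the left.

Now take expectations. We have $\|f-P_Jf\|_n\le\|f-\Pi_Jf\|_n$ and $E\|f-\Pi_Jf\|_n^2\lesssim J^{-2\alpha}$. With Lemmas A.2 and A.3, this gives
$$E[\mathcal L\mathbf 1_{\mathcal E_n}]\lesssim r_n^*+J^{-2\alpha}+\frac Jn+\begin{cases}\rho_n,&j=0,\\ \ell w_J/n,&j=J\le m.\end{cases}\tag{A.13}$$

**Step 3. The rates.** If $\rho_n\le\tilde r_{n,\mathrm{IV}}$, take $j=0$ and $J\asymp N$.

Otherwise take $j=J$. In the mild case choose $J\asymp(n/\ell)^{1/(2\alpha+2\beta+1)}$. In the severe case choose the largest grid point below $(\ell/2)^{1/\beta}$, for which $w_J\lesssim J\sqrt n$. Both choices are at most $m$, by Section A.1. In every case (A.13) is $O(r_n^*)$.

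Finally, $h_0$ is uniformly bounded, so clipping at $\pm\sqrt n$ cannot increase the loss. The clipped loss is at most $4n$. Hence $\mathcal E_n^c$ contributes $O(1/n)$ to the risk of $\bar h$. ■

## Appendix B Counterexamples and the Lower Bound

### B.1 Proof of Proposition 3.2

In both examples, $X$ and $Z$ are uniform on $(0,1)$, $\psi_1=1$, $K=J$, and $q^J=\psi^J$. The joint density is
$$1+c\sum_{j\ge2}\nu_j\psi_j(x)\psi_j(z)$$
for a small $c>0$, so $T$ is diagonal. We take $Y=U\sim N(0,1)$ independent of $(X,Z)$, so $h_0=g_0=0$.

**Part (a).** Let $\phi(x)=e^{-1/x}$, and let $\psi_j$ be the orthonormal polynomial of degree $j-1$ in $\phi$. The density of $\phi(X)$ is bounded below on $(0,1/e)$. Comparison with Legendre polynomials therefore gives $\zeta_J\lesssim J$. With $\nu_j=j^{-4}$ the joint density is positive, and Assumption 2.1 holds.

The sample matrices are almost surely invertible, because their determinants are nonzero polynomials in the $\phi(X_i)$ and $\phi(Z_i)$.

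Adding $t\phi(X)$ to $Y$ adds $t\phi$ to every $\hat g_J$ and to $\tilde h$. It leaves the residuals unchanged, and it shifts $\hat R_n$ by an amount that does not depend on $(\lambda,J)$. So it adds $t\phi$ to $\hat h$.

Write $Y=\hat t\phi(X)+Y^\perp$, where $\hat t$ is the least squares coefficient on $\phi(X)$. Then $\hat h(Y)=\hat t\phi+\hat h(Y^\perp)$. Given the $(X_i,Z_i)$, the coefficient $\hat t$ is independent of $Y^\perp$ and has variance $1/\sum_i\phi(X_i)^2$. Restricting to the event that all $X_i\le x$,
$$E\|\hat h\|_X^2\ge\|\phi\|_X^2\,E\Big[\frac1{\sum_i\phi(X_i)^2}\Big]\ge\|\phi\|_X^2\,\frac{x^ne^{2/x}}n.$$
The right side tends to infinity as $x\downarrow0$.

**Part (b).** Take the cosine basis, $\nu_j=e^{-j/2}$, and $J_{\max}\asymp n^{1-a}$ for a small $a>0$. Lemma A.2 does not use Assumption 2.2(iii). Neither do Steps 1–3 of Lemma A.3, for dimensions up to $m$.

Here $m\asymp\ell$ and $V_m\asymp\nu_m^{-2}/n=n^{-o(1)}$. Combine those results with Markov's inequality for $u_g$. Outside an event of probability $O(\ell n^{a-1})$,
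$$\|\hat\Delta_m\|_n^2\lesssim\ell V_m,\qquad \max_J\|\hat g_J\|_n^2\lesssim\hat V_{g,J_{\max}}\asymp n^{-a},\qquad p_{J_{\max}}\le(2+\eta/4+o(1))\,a\ell V_m.$$

Condition on values of the $(X_i,Z_i)$ for which the matrix bounds of Step 1 hold. The last coefficient of $\hat\Delta_m$ is then centered normal. By (A.6), its 2SLS part has variance of order $V_m$, while its NP-OLS part has variance $O(1/n)$. Hence
$$P\big\{\|\hat\Delta_m\|_n^2\ge(3+\eta)a\ell V_m\big\}\ge n^{-Ca},$$
with $C$ independent of $a$.

For small $a$, all these bounds hold together with probability at least $n^{-Ca}/2$. When they do, $\hat B_{J_{\max}}\ge a\ell V_m$, so $\hat R_n(1,J_{\max})\le-V_m$. On the other hand,
$$\hat R_n(\lambda,J)\ge-O(n^{-a})-2\|\lambda\hat\Delta_J\|_n\|\hat\Delta_m\|_n$$
for every $(\lambda,J)$. Thus $\|\hat\lambda\hat\Delta_{\hat J}\|_n^2\gtrsim V_m/\ell$, which dominates $\|\hat g_{\hat J}\|_n^2$. So $\|\hat h\|_X^2\ge n^{-o(1)}$ on this event. Choosing $a$ with $Ca<1/2$ completes the proof. ■

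### B.2 Proof of Proposition 3.3

The two families below are those of Xie (2026), which build on Chen and Reiss (2011). We only shorten the construction, by using the Fredholm alternative.

By Assumption 2.1(iii), $T$ is compact. So $I-TT^*$ has a finite-dimensional kernel $\mathcal N$ and a bounded inverse on $\mathcal N^\perp$. The space $\mathcal V=\{f:Tf\perp\mathcal N\}$ has some finite codimension $J_0$. For $f\in\mathcal V$, put
$$a_f=(I-TT^*)^{-1}Tf,\qquad \mu_f=a_f(Z)-E[a_f(Z)\mid X].$$
Then $E[\mu_f\mid X]=0$, $E[\mu_f\mid Z]=Tf$, and $E\mu_f^2\lesssim\|Tf\|_Z^2$. If $h-g\in\mathcal V$, let $Y$ equal $g(X)+\mu_{h-g}$ plus independent normal noise with a fixed admissible variance. This model has regression function $g$ and structural function $h$.

Choose a unit vector $v_0\in\mathcal V\cap\mathcal H_{J_0+1}$. For $J>J_0$, choose orthonormal $v_1,\dots,v_J$ in $\mathcal V\cap\operatorname{span}(\psi_{J+1},\dots,\psi_{3J})$. For $\theta\in\{\pm1\}^J$, put $f_\theta=t\sum_j\theta_jv_j$. Consider two families.

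1. Take $g=f_\theta$ and $h=f_\theta+\sqrt\rho\,v_0$, with $J=\lceil N\rceil$ and $Jt^2=cJ^{-2\alpha}$.
2. Take $g=0$ and $h=f_\theta+\sqrt{\rho-Jt^2}\,v_0$, with $Jt^2=c\min\{\rho,J^{-2\alpha}\}$. Here $J=\lceil n^{1/(2\alpha+2\beta+1)}\rceil$ in the mild case and $J=\lceil\ell^{1/\beta}\rceil$ in the severe case.

In both families $\|g-h\|_X^2=\rho$, and the sums in Assumption 2.1(ii) are at most $3^{2\alpha}c+(J_0+1)^{2\alpha}\rho$. So both lie in $\mathcal F(\rho)$ when $c$ and $\bar\rho$ are small.

Flipping one sign gives a Kullback–Leibler divergence between sample laws of $O(nt^2)$ in the first family and $O(nt^2\nu_J^2)$ in the second. Both are $O(c)$. When these divergences are at most $1/2$, Assouad's lemma (Tsybakov, 2009, Lemma 2.12 and Theorem 2.12) bounds the minimax risk below by $Jt^2/4$. The two families thus give $r_{n,\mathrm{OLS}}$ and $\min\{\rho,r_{n,\mathrm{IV}}\}$, up to constants. ■
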